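# Cutout and CutMix Beyond High Dimensions: A Threshold, a Collapse, and a Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Yun (2024) proved that, on feature-noise patch data, Cutout learns rarer features than vanilla training and CutMix learns rarer features than Cutout. Their theorems need the patch dimension $d$ to exceed $\kappa^2n^2$, where $n$ is the sample size and $\kappa$ is the ratio of the two noise levels. We keep their data, network and algorithms and let $d$ vary. First, the ordering already holds when $d$ is smaller by a factor of more than $n$, and under a condition on the rare frequencies it holds for all $d\gg\kappa^2n$. Second, this threshold cannot be lowered: for $n\ll d\ll\kappa^2n$, CutMix converges to chance accuracy, while vanilla training has accuracy $1-o(1)$. Third, the benefit of augmentation returns when $d\ll n$. There Cutout learns every feature, including those it provably misses in high dimensions, and CutMix does so under an explicit condition. Vanilla training can still miss the rare features however long it runs.

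## 1 Introduction

Cutout (DeVries and Taylor, 2017) erases part of a training image. CutMix (Yun et al., 2019) fills the erased part from a second image and mixes the labels. Oh and Yun (2024) explained their benefit using data with common, rare and extremely rare features. Vanilla training (ERM) learns only the first kind, Cutout learns the first two, and CutMix learns all three.

Their proofs use the near-orthogonality of all noise patches in the training set, which requires a dimension more than quadratic in the sample size. The talk accompanying their paper names this as the main limitation and asks whether it can be removed. This leads to our question: *which benefits of patch-level augmentation survive when the dimension is lowered?*

### 1.1 Our Contributions

We analyze gradient descent on the same nonlinear network, with no early stopping or added regularization.

- **The ordering holds in much smaller dimension.** Oh and Yun require $d\gg\kappa^2n^2/\alpha^2$, where $\alpha\ll1$ is the strength of the feature noise. We replace this by $d\gg d_*$, with $\kappa^2n\le d_*\ll\kappa^2n/\alpha$ (Corollary 3.4). For their example parameters the exponent of $n$ drops from $2.45$ to $1.35$, which is sharp.
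- **Below $\kappa^2n$ the ordering is false.** For $n\ll d\ll\kappa^2n$, CutMix fits the training set but guesses at random even on common features (Theorem 3.3).
- **Augmentation helps when $d\ll n$.** In this regime the noise patches are linearly dependent, and the benefit has a different cause (Theorems 3.2 and 3.3).
- **The guarantees last longer.** Our ERM and CutMix results hold at every sufficiently late iterate. The earlier ones hold up to a polynomial horizon and at one iterate, respectively.

### 1.2 Related Works

**Feature Learning Theory.** Feature-noise models go back to Allen-Zhu and Li (2023). We use the expansion of weights in training patches due to Cao et al. (2022). Karhadkar et al. (2024) lowered the dimension needed for benign overfitting from quadratic to linear, for fully connected leaky ReLU networks with hinge loss. For $d\gg n$ we borrow their idea of using singular values in place of pairwise inner products. Lemma A.3 is a standard comparator argument (Brutzkus et al., 2018; Ji and Telgarsky, 2020).

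**Theoretical Analysis of Data Augmentation.** The closest work is Oh and Yun (2024). Two ideas that we use are theirs: the loss is convex in the patch outputs, and the CutMix loss has a minimizer with even outputs. Shen et al. (2022), Zou et al. (2023) and Li et al. (2025) study augmentation in other feature learning models. Lin et al. (2022) show that masking regularizes linear least squares, with different effects in the under- and overparameterized regimes. Our result for $d\ll n$ is a nonlinear relative of that effect. The collapse of CutMix resembles double descent (Belkin et al., 2019), but it extends over a range of dimensions of ratio $\kappa^2$.

## 2 Problem Setting

Sections 2.1–2.3 restate the setting of Oh and Yun (2024).

### 2.1 Data Distribution

**Definition 2.1.** Let $\{v_{s,k}\}_{s\in\{\pm1\},k\in[K]}\subset\mathbb R^d$ be orthonormal and let $\Lambda=I-\sum v_{s,k}v_{s,k}^\top$. Draw $y$ uniformly from $\{\pm1\}$, and draw $k$ with probability $\rho_k$, where $\rho_1\ge\dots\ge\rho_K$. Draw distinct positions $p^*,\tilde p\in[P]$ uniformly. The input $X=(x^{(1)},\dots,x^{(P)})$ consists of:

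- the *feature patch* $x^{(p^*)}=v_{y,k}$;
- the *dominant noise patch* $x^{(\tilde p)}=\alpha u+\xi$, with $u$ uniform on $\{v_{1,1},v_{-1,1}\}$ and $\xi\sim N(0,\sigma_{\rm d}^2\Lambda)$;
- $P-2$ *background noise patches* drawn from $N(0,\sigma_{\rm b}^2\Lambda)$.

All draws are independent. The set $[K]$ is partitioned into nonempty sets $\mathcal K_C,\mathcal K_R,\mathcal K_E$ of common, rare and extremely rare indices.

### 2.2 Neural Network Architecture

**Definition 2.2.** For $W=(w_1,w_{-1})$, let
$$f_W(X)=\sum_{p}h_W(x^{(p)}),\qquad h_W(x)=\phi(\langle w_1,x\rangle)-\phi(\langle w_{-1},x\rangle).$$
Here $0<\beta\le1$, $r>0$, and $\phi(z)$ equals $\beta z$ for $z\le0$, $\frac{1-\beta}{2r}z^2+\beta z$ for $0\le z\le r$, and $z-\frac{(1-\beta)r}2$ for $z\ge r$.

### 2.3 Training Methods

Let $(X_i,y_i)_{i\in[n]}$ be independent samples and let $\ell(z)=\log(1+\exp(-z))$. The input $X_{i,\mathcal C}$ is $X_i$ with the patches in $\mathcal C$ set to zero. The input $X_{i,j,\mathcal S}$ takes the patches in $\mathcal S$ from $X_i$ and the others from $X_j$. The three losses are
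$$\mathcal L_{\rm ERM}=\frac1n\sum_i\ell(y_if_W(X_i)),\qquad \mathcal L_{\rm Cutout}=\frac1n\sum_i\mathbb E_{\mathcal C}\,\ell(y_if_W(X_{i,\mathcal C})),$$
$$\mathcal L_{\rm CutMix}=\frac1{n^2}\sum_{i,j}\mathbb E_{\mathcal S}\Big[\tfrac{|\mathcal S|}P\ell(y_if_W(X_{i,j,\mathcal S}))+\big(1-\tfrac{|\mathcal S|}P\big)\ell(y_jf_W(X_{i,j,\mathcal S}))\Big].$$
The mask $\mathcal C$ is uniform among subsets of size $C$. The size of $\mathcal S$ is uniform on $\{0,\dots,P\}$, and $\mathcal S$ is uniform given its size. Each method runs $W^{(t+1)}=W^{(t)}-\eta\nabla\mathcal L(W^{(t)})$ from independent $w_s^{(0)}\sim N(0,\sigma_0^2I)$.

### 2.4 Assumptions on the Choice of Problem Parameters

We fix $P\ge8$, $K$ and $1\le C<P/2$, and let $n\to\infty$. We write $A\lesssim B$ if $A\le B(\log n)^{O(1)}$, and $A\ll B$ if $A/B$ vanishes faster than every power of $1/\log n$. A quantity is *negligible* if it is $n^{-\omega(1)}$. "With high probability" means outside an event of negligible probability. Put
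$$\tau_{\rm d}=\sigma_{\rm d}^2d,\qquad\tau_{\rm b}=\sigma_{\rm b}^2d,\qquad\kappa=\sigma_{\rm d}/\sigma_{\rm b},\qquad n_k=\rho_kn.$$

**Assumption 2.3.** We have $d\gg1$, $\beta\gtrsim1$, and:

1. $\rho_k=\Theta(1)$ for $k\in\mathcal K_C$, and $\tau_{\rm d}\ll n$.
2. $\tau_{\rm b}\ll n_k\ll\alpha^2\tau_{\rm d}$ for $k\in\mathcal K_R$.
3. $1\ll n_k\ll\alpha^2\tau_{\rm b}$ for $k\in\mathcal K_E$.
4. $\alpha\ll\tau_{\rm d}/n$.
5. $r\ll\alpha$, $\sigma_0\sqrt{\tau_{\rm d}}\ll\alpha$ and $\eta\ll r/\tau_{\rm d}$.

These conditions imply $n^{-1/2}\ll\alpha\ll1$ and $\kappa\gg1/\alpha$.

They follow Assumption B.1 of Oh and Yun, **with the condition $d\gg\kappa^2n^2/(\alpha\beta)^2$ deleted** and the requirement $n_k=\omega(\sqrt n\log d)$ relaxed. We are slightly more restrictive in fixing $K$, taking $\beta\gtrsim1$, and writing $\ll$ in two places where they write $o(\cdot)$.

Items 1–5 involve $d$ only through the patch energies $\tau_{\rm d}$ and $\tau_{\rm b}$. We can therefore hold these energies fixed and vary $d$.

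## 3 Main Results

Let $\mathrm{Acc}_k(W)=\mathbb P[yf_W(X)>0\mid k]$ on a fresh sample. We say that $W$ *learns* $k$ if $\mathrm{Acc}_k=1-o(1)$, and *guesses on* $k$ if $\mathrm{Acc}_k=\frac12+o(1)$. We add *strongly* when the $o(1)$ term is negligible. All estimates are uniform over the stated iterates.

Let $T_0=\lceil n^{14}/\eta\rceil$, where the exponent is not optimized. Let $T^*\ge T_0$ be any horizon with $\eta T^*=n^{O(1)}$. Define
$$\epsilon=\alpha+\frac dn,\qquad \chi_k=\frac{\epsilon d}{\kappa^2n_k}.$$

The first theorem assumes no relation between $d$ and the total sample size.

**Theorem 3.1 (ERM).** With high probability, every ERM iterate with $t\ge T_0$:

- classifies all training data correctly;
- learns every $k\in\mathcal K_C$;
- guesses on every $k\in\mathcal K_R\cup\mathcal K_E$ for which $d\gg n_k/\alpha^2$.

The last two statements hold strongly if $d\gg\tau_{\rm d}/\alpha^2$.

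Cutout learns more features in low dimensions than in high dimensions.

**Theorem 3.2 (Cutout).** With high probability, the Cutout iterates satisfy the following.

**(a)** Let $d\ll n$. There are numbers $0\le B_k\lesssim\sqrt{\chi_k}$ such that, for **every** $k\in[K]$, all iterates with $t\ge T_0\exp(B_k)$ strongly learn $k$. In particular, $t\ge2T_0$ suffices if $\chi_k\ll1$.

**(b)** Let $d\gg\kappa^2n$. Every iterate with $t\in[T_0,T^*]$:

- classifies all augmented and original training data correctly;
- strongly learns every $k\in\mathcal K_C$, and every $k\in\mathcal K_R$ for which $d\gg\tau_{\rm b}/\rho_k^2$;
- guesses on every $k\in\mathcal K_E$, strongly so if $d\gg\kappa^2n/\alpha^2$.

The accuracy of CutMix is not monotone in the dimension.

**Theorem 3.3 (CutMix).** With high probability, every CutMix iterate with $t\ge T_0$ satisfies the following.

**(a)** If $d\ll n$, it strongly learns every $k$ with $\chi_k\ll1$.

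**(b)** If $n\ll d\ll\kappa^2n$, it classifies all training data correctly but **guesses on every** $k\in[K]$.

**(c)** If $d\gg\kappa^2n$, it classifies all training data correctly and strongly learns every $k\in[K]$.

Parts (b) and (c) also hold at any earlier iterate with $\|\nabla\mathcal L_{\rm CutMix}\|\le2n^{-7}$. In every dimension, each interval $[T,2T]$ contains an iterate with squared gradient norm at most $2/(\eta T)$.

Averaging over $k$ compares the three methods.

**Corollary 3.4.** Let $d_*=\kappa^2n+\max_{k\in\mathcal K_R}\tau_{\rm b}/\rho_k^2$. With high probability, for all $t\in[T_0,T^*]$:

- If $d\gg d_*$, the test errors of ERM, Cutout and CutMix are, respectively,
$$\big(\tfrac12+o(1)\big)\sum_{k\in\mathcal K_R\cup\mathcal K_E}\rho_k,\qquad\big(\tfrac12+o(1)\big)\sum_{k\in\mathcal K_E}\rho_k,\qquad n^{-\omega(1)}.$$
- If $n\ll d\ll\kappa^2n$, ERM has test error $o(1)$ and CutMix has test error $\frac12+o(1)$.

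For $k\in\mathcal K_R$, Assumption 2.3 gives $\tau_{\rm b}/\rho_k^2\ll n^2/\tau_{\rm b}\ll\kappa^2n/\alpha$. Hence $d_*\ll\kappa^2n/\alpha$ always. If $n_k\gtrsim\tau_{\rm b}\sqrt{n/\tau_{\rm d}}$ on $\mathcal K_R$, then $d_*\lesssim\kappa^2n$, and the two parts of the corollary meet.

**Example.** In terms of $n$, the example data parameters of Oh and Yun are $\alpha=n^{-0.05}$, $\tau_{\rm d}=n^{0.975}$, $\tau_{\rm b}=n^{0.625}$, $n_k=n^{0.75}$ on $\mathcal K_R$, and $n_k=n^{0.5125}$ on $\mathcal K_E$. With $d=n^\delta$, their theorems cover $\delta>2.45$. The table lists the classes that are learned according to our theorems. On the other classes the model guesses, except where marked open.

| Dimension | ERM | Cutout | CutMix |
|---|---|---|---|
| $0.85<\delta<0.9125$ | C | C, R, E | C, R, E |
| $0.9125\le\delta<1$ | C | C, R, E (no polynomial time bound for E) | C, R (E open) |
| $1<\delta<1.35$ | C | open | none |
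| $\delta>1.35$ | C | C, R | C, R, E |

## 4 Overview of Analysis

The output on a patch $x$ is $\langle w_1-w_{-1},x\rangle$ times a factor in $[\beta,1]$. Test accuracy is therefore decided by comparing the feature outputs with the feature noise and with the Gaussian noise level $\nu=\sigma_{\rm d}\|\Lambda(w_1-w_{-1})\|$.

### 4.1 Vanilla Training and Cutout Training

For ERM, every update of a rare feature also moves the weights along the dominant noise of the same examples. We test the weights against the sum of those noise vectors. This bounds the feature using only $n_k$ examples, so $d$ need not exceed $n$.

For Cutout with $d\ll n$, a constant fraction of the inputs have lost their feature. There are too many of them to memorize, so they penalize any response to noise and force $\nu\lesssim\sqrt\epsilon$. The remaining loss can then be reduced only by learning features.

For Cutout with $d\gg\kappa^2n$, we do not show that the interference between noise patches is small on each patch. We bound its total variation in time, in a weighted $\ell_2$ norm, by the length of the trajectory. This limits the total gradient that the heavily affected patches can contribute.

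### 4.2 CutMix Training

When $d\gg n$, CutMix makes all patch outputs even, including those of the weak background patches. This requires weights of norm about $\sqrt{n/\tau_{\rm b}}$. A fresh dominant patch then produces an output of size about $\kappa\sqrt{n/d}$, while feature outputs stay constant. This gives the threshold $\kappa^2n$.

When $d\ll n$, the noise outputs are instead small on average. We cannot rule out that the dominant patches of a few rare examples are memorized. However, a computation with the mask distribution shows that the feature is pushed upward whatever the outputs on those patches are.

## 5 Conclusion

The dimension requirement of Oh and Yun can be lowered by more than a factor of $n$, but their ordering fails just below $\kappa^2n$. For $d\ll n$, augmentation helps again, by suppressing the response to noise.

We leave open Cutout for $n\ll d\ll\kappa^2n$, the critical scales $d\approx n$ and $d\approx\kappa^2n$, and whether the conditions involving $\chi_k$ and $\tau_{\rm b}/\rho_k^2$ are necessary.

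## References

- Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
- F. Bach. Self-concordant analysis for logistic regression. Electron. J. Stat., 2010.
- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.
- M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias-variance trade-off. PNAS, 2019.
- A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
- Y. Cao, Z. Chen, M. Belkin and Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
- T. DeVries and G. Taylor. Improved regularization of convolutional neural networks with Cutout. arXiv:1708.04552, 2017.
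- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- K. Karhadkar, E. George, M. Murray, G. Montúfar and D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903, 2024.
- J. Li, J. Pan, K.-C. Toh and P. Zhou. Towards understanding why data augmentation improves generalization. arXiv:2502.08940, 2025.
- C.-H. Lin, C. Kaushik, E. Dyer and V. Muthukumar. The good, the bad and the ugly sides of data augmentation. arXiv:2210.05021, 2022.
- S. Mendelson. Learning without concentration. J. ACM, 2015.
- J. Oh and C. Yun. Provable benefit of Cutout and CutMix for feature learning. NeurIPS, 2024.
- R. Shen, S. Bubeck and S. Gunasekar. Data augmentation as feature manipulation. ICML, 2022.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.
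- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.
- S. Yun, D. Han, S. J. Oh, S. Chun, J. Choe and Y. Yoo. CutMix: regularization strategy to train strong classifiers with localizable features. ICCV, 2019.
- D. Zou, Y. Cao, Y. Li and Q. Gu. The benefits of Mixup for feature learning. ICML, 2023.

## Appendix A: Proof Preliminaries

### A.1 Notation and Basic Identities

The letter $c$ without a subscript denotes a positive constant that may change between occurrences.

Let $\mathcal X$ be the set of distinct training patches, namely the $2K$ features and the $n(P-1)$ noise patches. Each $x\in\mathcal X$ has a label $y_x$. A noise patch $x$ has Gaussian part $\xi_x$ and energy $\tau_x\in\{\tau_{\rm d},\tau_{\rm b}\}$. The dominant patch of example $i$ is $\tilde x_i$. The letter $v$ denotes a feature, $k$ its index, and $\mathcal V_v$ the set of examples containing it. Define
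$$\Delta=w_1-w_{-1},\qquad z_x=h_W(x),\qquad a_v=y_vz_v,\qquad D_v=y_v\langle\Delta,v\rangle,$$
$$\nu=\sigma_{\rm d}\|\Lambda\Delta\|,\qquad\mu_s=\alpha|D_{v_{s,1}}|,\qquad\bar\nu=\nu+\max_s\mu_s.$$
Let $b_i$ be the sum of $|z_x|$ over the background patches of example $i$, and let $\bar b_v$ be its average over $\mathcal V_v$.

Since $\beta\le\phi'\le1$ and $0\le z\phi'(z)-\phi(z)\le r/2$,
$$h_W(x)\in[\beta,1]\cdot\langle\Delta,x\rangle,\qquad|\langle\nabla_Wh_W(x),W\rangle-h_W(x)|\le r.\tag{1}$$

Each loss has the form $\mathcal L(W)=F(z)$ with $F$ convex. Put $g_x=\partial F/\partial z_x$, so that $\sum_x|g_x|\le P$. Then
$$\nabla_{w_s}\mathcal L=s\sum_xg_x\phi'(\langle w_s,x\rangle)x,\qquad\Delta^{(t+1)}=\Delta^{(t)}-\eta\sum_x\theta_xg_xx,\tag{2}$$
where $\theta_x=\phi'(\langle w_1,x\rangle)+\phi'(\langle w_{-1},x\rangle)\in[2\beta,2]$.

Let $\psi(f)=\log\cosh(f/2)$, so that $\ell(f)=\log2+\psi(f)-f/2$. The function $\psi$ is even and convex, and $\psi(f)\ge c\min(f^2,|f|)$. Consequently, for $d\ll n$ and $A\ge0$,
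$$\psi(A)\lesssim\alpha+\sqrt{d/n}\,A\quad\Longrightarrow\quad A\lesssim\sqrt\epsilon.\tag{3}$$

### A.2 A High-Probability Event

**Lemma A.1.** There is $\iota\ll\alpha$ such that the following hold with high probability.

**(E1)** $|\mathcal V_v|=(1+o(1))n_k/2$. The empirical frequencies of $(y_i,p_i^*,\tilde p_i)$ differ from their probabilities by $\lesssim n^{-1/2}$. The feature $v_{1,1}$ occurs at every position.

**(E2)** $\|\xi_x\|^2=(1+o(1))\tau_x$. For $w\in\{w_1^{(0)},w_{-1}^{(0)},\Delta^{(0)}\}$ and $x\in\mathcal X$, the numbers $|\langle w,x\rangle|$, $|\langle w,\xi_x\rangle|$ and $\sigma_{\rm d}\|w\|$ are at most $\iota$.

**(E3)** For all $w\in\mathbb R^d$, the average of $\langle w,\xi_x\rangle^2$ over the dominant patches of $\mathcal V_v$ is $O(\sigma_{\rm d}^2\|\Lambda w\|^2(1+d/n_k))$. The same holds for background patches, with $\sigma_{\rm b}$ in place of $\sigma_{\rm d}$.

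**(E4)** The vector $q_v=\sum_{i\in\mathcal V_v}\xi_{\tilde x_i}$ has norm $O(\sqrt{n_k\tau_{\rm d}})$. For every noise patch $x$,
$$\big|\langle q_v,\xi_x\rangle-\|\xi_x\|^2\mathbf 1\{\xi_x\text{ is a summand of }q_v\}\big|\lesssim\tau_{\rm d}\sqrt{n_k/d}.$$

**(E5)** If $d\gg n$, the Gram matrix $G$ of the vectors $y_x\xi_x/\sqrt{\tau_x}$ satisfies $\|G-I\|=O(\sqrt{n/d})$.

**(E6)** If $d\ll n$, then for all $W$,
$$\frac1n\sum_i|z_{\tilde x_i}|\ge\frac{\beta\bar\nu}{20},\qquad\Big|\frac1n\sum_{x\text{ noise}}y_xz_x\Big|\lesssim\sqrt{d/n}\;\bar\nu.$$

*Proof.* (E1), (E2) and (E4) follow from binomial, Gaussian and chi-square tail bounds and a union bound, using $d\gg1$ and $n_k\gg1$. For (E4), first condition on $\xi_x$.

An $N\times m$ standard Gaussian matrix has singular values in $[\sqrt N-\sqrt m-t,\sqrt N+\sqrt m+t]$ with probability at least $1-2\exp(-t^2/2)$ (Vershynin, 2012, Corollary 5.35). Taking $N=d-2K$ gives (E3) with $t=\sqrt d$, and (E5) with $t=\sqrt n$.

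For (E6) we use two facts about affine halfspaces (Vapnik and Chervonenkis, 1971). They cut out $n^{O(d)}$ subsets of $n$ points. With high probability, their empirical probabilities are uniformly within $O(\sqrt{d\log n/n})$ of the true ones.

The first inequality is a small-ball argument in the style of Mendelson (2015). Suppose $\bar\nu>0$. The event $|\langle\Delta,\tilde x\rangle|\ge\bar\nu$ is a disjoint union of two halfspaces, and it has probability at least $\frac12\mathbb P[N(0,1)\ge1]>0.07$. It therefore holds for at least $n/20$ examples. Now apply (1).

For the second inequality, list the noise patches of each example with the dominant one first. This gives $P-1$ families $(x_i)_{i\le n}$, each independent of the labels. We have
$$h_W(x)=\langle\Delta,x\rangle\int_0^1\phi'(\langle w_{-1}+t\Delta,x\rangle)\,dt,\qquad\phi'(z)=\beta+\frac{1-\beta}r\int_0^r\mathbf 1\{z>b\}\,db.$$
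So $h_W$ is an average of functions $\mathbf 1_H(x)\langle\Delta,x\rangle$, where $H$ is a halfspace or $\mathbb R^d$. Given the $x_i$, the vectors $(\mathbf 1_H(x_i)\langle\Delta,x_i\rangle)_i$ lie in a union of $n^{O(d)}$ subspaces of dimension at most $d$.

Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of each subspace, which has at most $5^d$ points. With high probability, for all $H$ and $\Delta$,
$$\Big|\sum_iy_i\mathbf 1_H(x_i)\langle\Delta,x_i\rangle\Big|\le O(\sqrt{d\log n})\Big(\sum_i\langle\Delta,x_i\rangle^2\Big)^{1/2}.$$
By (E3), the last sum is $O(n\bar\nu^2)$. ∎

From now on we work on this event. When $d\ll n$, (E3) and (1) give
$$\bar b_v=O\big(\kappa^{-1}\nu\sqrt{1+d/n_k}\big),\qquad\frac1n\sum_ib_i=O(\nu/\kappa).\tag{4}$$

Since $\phi'$ is $1/r$-Lipschitz, (E2) shows that $\nabla\mathcal L$ is $O(\tau_{\rm d}/r)$-Lipschitz. Also $\mathcal L(W^{(0)})\le1$. By the descent lemma, the loss is nonincreasing and
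$$\sum_{t'\ge t}\eta\|\nabla\mathcal L(W^{(t')})\|^2\le2\mathcal L(W^{(t)})\le2,\qquad\|W^{(t)}-W^{(0)}\|^2\le2\eta t.\tag{5}$$
This proves the last sentence of Theorem 3.3.

### A.3 Test Accuracy

**Lemma A.2.** Fix $k$.

(a) If $a_{v_{y,k}}>0$ and $a_{v_{y,k}}\gg\bar\nu$ for both $y$, then $W$ strongly learns $k$.

(b) If $a:=\max_y|a_{v_{y,k}}|\ll\nu+\min_s\mu_s$, then $W$ guesses on $k$. It does so strongly if also $\nu\ll\min_s\mu_s$.

*Proof.* Write $f_W(X)=h_W(v_{y,k})+N$, where $N$ is independent of $(y,k)$. Let $Z$ be the sum of $|\langle\Delta,\xi\rangle|$ over the Gaussian parts of the test patches. Then $Z\le P\nu\log n$ with high probability. By (1),
$$\beta\min_s\mu_s-Z\le|N|\le\max_s\mu_s+Z.$$
The upper bound proves (a).

On the event $|N|>a$, the prediction is the sign of $N$, which is independent of $y$. Hence $|\mathrm{Acc}_k-\frac12|\le\mathbb P[|N|\le a]$, and the lower bound proves the strong form of (b).

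In general, a Gaussian with mean $m$ and standard deviation $\nu$ lies in $[-b,b]$ with probability $O(b/(|m|+\nu))$. For $|m|\le\nu$, this follows by bounding the density by $1/\nu$. For $|m|>\nu$ we may assume $b<|m|/2$, and then the density on $[-b,b]$ is $O(1/|m|)$.

If $|N|\le a$, then $\beta|\langle\Delta,\tilde x\rangle|\le a+\sum_{\rm background}|\langle\Delta,\xi\rangle|$. Conditioning on $u$ and the background patches gives
$$\mathbb P[|N|\le a]=O\Big(\frac{a+\nu/\kappa}{\beta(\nu+\min_s\mu_s)}\Big)=o(1).\qquad∎$$

### A.4 Optimization on Separable Inputs

For ERM and Cutout, let $X$ range over the training inputs, $X_i$ or $X_{i,\mathcal C}$ respectively. Let $m_X$ be the margin of $X$, and let $\lambda_X(t)$ be $\eta\sum_{t'<t}|\ell'(m_X(t'))|$ divided by the number of inputs. By (2),
$$\Delta^{(t)}=\Delta^{(0)}+\sum_xy_xc_x(t)x,\qquad2\beta\sum_{X\ni x}\lambda_X\le c_x\le2\sum_{X\ni x}\lambda_X,\tag{6}$$
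with each $c_x(t)$ nondecreasing. In particular,
$$|D_v-c_v|\le\iota+\mathbf 1\{k=1\}\,\alpha\sum_ic_{\tilde x_i}.\tag{7}$$

**Lemma A.3.** Let $\gamma_t=\log(3+\eta t)$. Suppose that $1\le\|\bar w\|^2\lesssim n$, and that $\sum_{x\in X}\theta_xy_x\langle\bar w,x\rangle\ge1$ for every input $X$ and all $\theta_x\in[2\beta,2]$. Then
$$\|W^{(t)}-W^{(0)}\|=O(\gamma_t\|\bar w\|),\qquad\mathcal L(W^{(t)})=O\Big(\frac{\gamma_t^2\|\bar w\|^2}{\eta t}\Big),\qquad\sum_X\lambda_X(t)=O(\gamma_t\|\bar w\|^2).$$
For $t\ge T_0$, all margins are at least $\gamma_t/4$.

*Proof.* Let $U=(\bar w,-\bar w)$ and $V=W^{(0)}+(\gamma_t+1)U$. By (1) and (E2), $y\langle\nabla f_W(X),W-V\rangle\le m_X-\gamma_t$ for every $W$ and every input $X$ with label $y$. Since $\ell$ is convex and decreasing,
$$\langle\nabla\mathcal L(W),W-V\rangle\ge\mathcal L(W)-\ell(\gamma_t)\ge\mathcal L(W)-\frac1{\eta t}.$$
Expanding the squared distance to $V$ at each step and using (5) gives
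$$\|W^{(t)}-V\|^2+2\eta t\,\mathcal L(W^{(t)})\le\|W^{(0)}-V\|^2+4.$$
This proves the first two bounds. The third follows from $\sum_X\lambda_X\le\langle W^{(t)}-W^{(0)},U\rangle$. For $t\ge T_0$ we have $\ell(m_X)\le O(n)\mathcal L\le(\eta t)^{-1/2}$, which gives the margin bound. ∎

### A.5 Optimization in Low Dimensions

Let $T_1=\lceil n^2/\eta\rceil$. Let $z^M$ be the output vector with $z_v^M=y_vM$ on features and $0$ on noise patches. The next lemma shows that gradient descent competes with $z^M$ despite the nonconvexity.

**Lemma A.4.** If $d\ll n$, then for all $t\ge T_1$ and $M\in\mathbb R$,
$$\mathcal L(W^{(t)})\le F(z^M)+O\big((1+|M|)\alpha/\beta\big).$$

*Proof.* By convexity, $F(z)-F(z^M)\le\langle g,z\rangle+|M|\sum_v|g_v|$. By (1), $\langle g,z\rangle\le\langle\nabla\mathcal L,W\rangle+Pr$. Taking the inner product of $\nabla_{w_1}\mathcal L$ with $v$ gives $\beta|g_v|\le\|\nabla\mathcal L\|+\alpha P$.

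Average these inequalities over $t<T_1$. Telescoping $\|W^{(t)}\|^2$ and using (5), the average of $\langle\nabla\mathcal L,W\rangle$ is at most $(\|W^{(0)}\|^2+2)/(2\eta T_1)$. This is $O(1/n)$, since $\|W^{(0)}\|^2\le d$ by (E2). The average of $\|\nabla\mathcal L\|$ is also $O(1/n)$ by (5). The claim follows because $r\le\alpha$, $1/n\le\alpha$, and the loss is nonincreasing. ∎

**Lemma A.5.** Let $d\ll n$ and $B\ge0$, with $B=O(1)$ if $k=1$. Suppose that, at every $t\ge T_1$, $D_v\le1/P$ implies $-y_vg_v\ge c\rho_k\exp(-B)$. Then $a_v\ge\beta/(2P)$ for all $t\ge T_0\exp(B)$.

*Proof.* By (2), one step changes $D_v$ by $-\eta\theta_vy_vg_v$, up to an error of $2\eta\alpha P\mathbf 1\{k=1\}$. We have $\rho_1=\Theta(1)$ and $\alpha\ll\beta$. So whenever $t\ge T_1$ and $D_v\le1/P$, it increases by at least $c\eta\beta\rho_k\exp(-B)\ge\eta\exp(-B)/n$.

By (5), $|D_v|=O(n)$ at time $T_1$. Hence $D_v$ exceeds $1/P$ at some time between $T_1$ and $T_0\exp(B)$. Each step changes it by $O(\eta)=o(1)$, so it stays above $1/(2P)$ afterwards. Apply (1). ∎

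## Appendix B: Proof for ERM

We prove Theorem 3.1. Take $\bar w=\beta^{-1}\sum_vy_vv$. The sum in the hypothesis of Lemma A.3 is at least $2-2\alpha/\beta\ge1$, and $\|\bar w\|\lesssim1$. Thus, for $t\ge T_0$ and $\gamma=\gamma_t$,
$$\|W-W^{(0)}\|\lesssim\gamma,\qquad\sum_xc_x\lesssim\gamma,\qquad y_if_W(X_i)\ge\gamma/4.\tag{8}$$
In particular, the training data are classified correctly.

**Common features.** Let $\bar f$ be the network with activation $\max(z,\beta z)$, and put $V=(W-W^{(0)})/\gamma$. Then $\|V\|\le B$ for a deterministic $B\lesssim1$. By (E2), $|f_W-\gamma\bar f_V|=O(1)$ on the training inputs, and with high probability on a test input. Since $\gamma\to\infty$, all training margins of $\bar f_V$ are at least $1/5$.

By the contraction inequality, the class $\{\bar f_V:\|V\|\le B\}$ has Rademacher complexity $\mathfrak R=O(B\sqrt{\tau_{\rm d}/n})$. We use the margin bound (Bartlett and Mendelson, 2002): with probability $1-\delta'$, every member with all training margins at least $1/5$ satisfies
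$$\mathbb P[y\bar f_V(X)\le1/10]=O\big(\mathfrak R+\sqrt{\log(1/\delta')/n}\big).$$
Taking $\log(1/\delta')=\log^2n$ shows that $f_W$ has test error $o(1)$. So every common index is learned.

**Rare and extremely rare features.** Take the inner product of (6) with $y_vq_v$. By (E2), (E4) and (8),
$$\tau_{\rm d}\sum_{i\in\mathcal V_v}c_{\tilde x_i}\lesssim\gamma\sqrt{n_k\tau_{\rm d}}+\gamma\tau_{\rm d}\sqrt{n_k/d}.$$
By (6), the sum on the left is at least $\beta c_v$. For $k\in\mathcal K_R\cup\mathcal K_E$ with $d\gg n_k/\alpha^2$, (7) then gives
$$|a_v|\lesssim\iota+\gamma\big(\sqrt{n_k/\tau_{\rm d}}+\sqrt{n_k/d}\big)\ll\alpha\gamma.\tag{9}$$

Next, average the margin bound in (8) over $\mathcal V_v$ for a common feature $v$. The feature noise contributes $\lesssim\alpha\gamma$. For the Gaussian parts, apply (E2) to $\Delta^{(0)}$ and (E3) to $\Delta-\Delta^{(0)}$. They contribute
$$O\big(\iota+\nu+\sqrt{\tau_{\rm d}/n}\,\|\Delta-\Delta^{(0)}\|\big)=O(\nu)+o(\gamma).$$
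Hence $a_v+O(\nu)\ge\gamma/5$. Since $\mu_s\ge\alpha a_{v_{s,1}}$, we obtain $\nu+\min_s\mu_s=\Omega(\alpha\gamma)$. With (9), Lemma A.2(b) shows that the model guesses.

If $d\gg\tau_{\rm d}/\alpha^2$, then $\nu\lesssim\sigma_{\rm d}\gamma+\iota\ll\alpha\gamma$. Common features then have $a_v\ge\gamma/6$, and Lemma A.2 gives both strong statements. ∎

## Appendix C: Proof for Cutout

### C.1 Proof of Theorem 3.2(a)

Let $t\ge T_1$. Lemma A.4 with $M=\log n$ gives $\mathcal L-\frac CP\log2\lesssim\alpha$.

Let $\hat{\mathbb E}$ average over $i$ and over the masks that contain $p_i^*$. Dropping all other masks from the loss,
$$\mathcal L\ge\frac CP\Big(\log2-\frac12\hat{\mathbb E}[y_if]+\hat{\mathbb E}\psi(f)\Big).$$
Under $\hat{\mathbb E}$, each noise patch of an example is visible with probability $\frac{P-C}{P-1}\ge\frac12$. So (E6) and (4) give
$$|\hat{\mathbb E}[y_if]|\lesssim\sqrt{d/n}\,\bar\nu,\qquad\hat{\mathbb E}|f|\ge\frac{\beta\bar\nu}{40}-O(\nu/\kappa)\ge\frac{\beta\bar\nu}{50}.$$
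Jensen's inequality and (3), with $A=\beta\bar\nu/50$, yield $\bar\nu\lesssim\sqrt\epsilon\ll1$. By (4), $\bar b_v\le1+B_k$ for a deterministic $B_k\lesssim\sqrt{\chi_k}$. Note that $\chi_1\ll1$.

Suppose $D_v\le1/P$. For $i\in\mathcal V_v$, a constant fraction of the masks keep the feature and remove the dominant patch. These inputs have margin at most $1+b_i$. All inputs contribute nonnegatively to $-y_vg_v$, so Jensen's inequality gives
$$-y_vg_v\ge\frac cn\sum_{i\in\mathcal V_v}\exp(-b_i)\ge c\rho_k\exp(-B_k).$$
Lemmas A.5 and A.2(a) finish the proof. ∎

### C.2 Proof of Theorem 3.2(b)

**Step 1: fitting and path length.** Let $\tau_*=\tau_{\rm b}$ if $C\ge2$, and $\tau_*=\tau_{\rm d}$ if $C=1$. Put $Q=\sqrt{n/\tau_*}$. By (E5), there is $\bar w$ with $\|\bar w\|\lesssim Q$ and
$$\langle\bar w,v\rangle=y_v/\beta,\qquad\langle\bar w,\xi_x\rangle=\mathbf 1\{\tau_x\ge\tau_*\}\,y_x/\beta.$$
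Every masked input contains a feature or a noise patch with $\tau_x\ge\tau_*$, so Lemma A.3 applies. For $t\ge T_0$, all masked inputs therefore have margin at least $1$. The original inputs are also classified correctly, since $f_W(X_i)=\frac P{P-C}\mathbb E_{\mathcal C}f_W(X_{i,\mathcal C})$.

For $t\le T^*$, (5) and Lemma A.3 bound the length of the trajectory on $[t,2t]$ by $\sqrt{2\eta t\mathcal L(W^{(t)})}\lesssim Q$. Its length up to time $\lceil1/\eta\rceil$ is $O(1)$. Summing over $O(\log n)$ dyadic intervals,
$$\sum_{t<T^*}\|W^{(t+1)}-W^{(t)}\|\lesssim Q.\tag{10}$$

**Step 2: interference.** For a noise patch $x$, define
$$R_x(t)=y_x\langle\Delta^{(t)}-\Delta^{(0)},\xi_x\rangle-\tau_xc_x(t).$$
The vector $(R_x/\sqrt{\tau_x})_x$ equals $(G-I)(\sqrt{\tau_x}c_x)_x$. By (E5), for all $t,t'$,
$$\sum_x\frac{(R_x(t)-R_x(t'))^2}{\tau_x}\le O(n/d)\,\|W^{(t)}-W^{(t')}\|^2.\tag{11}$$
Let $E_x=\sum_{t<T^*}|R_x(t+1)-R_x(t)|$, which bounds $|R_x(t)|$ for $t\le T^*$. Minkowski's inequality, (10) and (11) give
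$$\Xi:=\sum_x\frac{E_x^2}{\tau_x}\lesssim\frac ndQ^2\le\frac{n^2}{d\tau_{\rm b}}\ll\frac n{\tau_{\rm d}}\ll\frac1\alpha.\tag{12}$$

**Step 3: upper bounds.** For an input $X$, let $\tau_X$ be the largest energy among its visible noise patches. Let $E_X$ be the sum of $E_x\mathbf 1\{E_x>1\}$ over those patches. We claim that, for $t\le T^*$,
$$\lambda_X\lesssim\frac{1+E_X}{\tau_X},\qquad D_v=c_v+o(1),\qquad c_v\lesssim1+\Xi.\tag{13}$$

Suppose that $-1\le D_v\le1/\alpha$ for all $v$ at all times up to $t<T^*$. This holds for $t=0$. We derive (13) up to time $t+1$, with implied factors that do not depend on $t$.

At times up to $t$, (1) gives $y_xz_x\ge\beta\tau_xc_x-E_x-2$ for every noise patch, and $a_v\ge-1$. Hence
$$m_X\ge2\beta^2\tau_X\lambda_X-E_X-3P,\qquad\text{and}\qquad m_X\ge a_v-E_X-3P\ \text{ if }v\in X.$$

Let $J=3P+\log(\eta T^*)\lesssim1$. Once $\lambda_X\ge(J+E_X)/(2\beta^2\tau_X)$, we have $|\ell'(m_X)|\le1/(\eta T^*)$, so all further increments of $\lambda_X$ total at most $1/n$. A single increment is also at most $1/n\le1/\tau_X$. This proves the first part of (13).

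Each noise patch belongs to $O(1)$ inputs, and $E_X>0$ implies $E_X>1$. Therefore
$$\sum_{X:E_X>0}\lambda_X\lesssim\Xi,\qquad\sum_ic_{\tilde x_i}\lesssim\frac n{\tau_{\rm d}}+\Xi\ll\frac1\alpha.$$
With (7), this proves the second part.

Once $c_v\ge J/\beta+1$, we have $a_v\ge J$. From then on, the inputs with $E_X=0$ add at most $2$ to $c_v$ in total, and the others add $\lesssim\Xi$. This proves the third part. By (12) and (13), $-1\le D_v\le1/\alpha$ at time $t+1$, which closes the induction.

It follows from (13) and (10) that
$$\max_s\mu_s\ll1,\qquad\nu\lesssim\sigma_{\rm d}Q+\iota\le\kappa\sqrt{n/d}+\iota\ll1.\tag{14}$$

**Step 4: common and rare features.** Let $k\in\mathcal K_C\cup\mathcal K_R$ satisfy $d\gg\tau_{\rm b}/\rho_k^2$, which is automatic on $\mathcal K_C$. Put $t_1=\lceil\log n/(\beta\eta\rho_k)\rceil\le T_0$.

For $t\le t_1$, each background patch has $\tau_{\rm b}c_x\le2\tau_{\rm b}\eta t/n\lesssim\tau_{\rm b}/n_k\ll1$. Moreover, (5) and (11) give
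$$\sum_{x\text{ background}}R_x(t)^2\lesssim\frac{\tau_{\rm b}n}{d\rho_k}\ll n_k.$$
So at each such time, at least half of the examples in $\mathcal V_v$ have $|z_x|\le2$ on all their background patches.

While $c_v\le1$, the masks of these examples that keep the feature and remove the dominant patch give margin at most $2P$. Thus $c_v$ grows by $\Omega(\beta\eta\rho_k)$ per step, and it exceeds $1$ by time $t_1$. By monotonicity and (13), $D_v\ge\frac12$ on $[t_1,T^*]$. By (14) and Lemma A.2(a), $k$ is strongly learned. Taking $k=1$ also gives $\min_s\mu_s\ge\alpha/2$.

**Step 5: extremely rare features.** Let $k\in\mathcal K_E$ and $t\in[T_0,T^*]$. Use (6), (7), (13) and the Cauchy–Schwarz inequality over the $O(n_k)$ noise patches of $\mathcal V_v$. This gives
$$|a_v|\lesssim\iota+\frac{n_k}{\tau_{\rm b}}+\sqrt{\frac{n_k}{\tau_{\rm b}}\,\Xi}\ll\alpha(1+\sqrt\Xi).$$

Every example has a mask that leaves only noise patches with $\tau_x\le\tau_*$. That input has margin at least $1$, so by (14) one of these patches has $|\langle\Delta-\Delta^{(0)},\xi_x\rangle|\ge1/(2P)$. By (E5), $\|\Lambda(\Delta-\Delta^{(0)})\|=\Omega(Q)$, so $\sigma_{\rm d}Q=O(\nu+\iota)$. Then (12) gives
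$$\sqrt\Xi\lesssim\sqrt{n/\tau_{\rm d}}\;\sigma_{\rm d}Q\lesssim(\nu+\iota)/\sqrt\alpha.$$
Therefore $|a_v|\ll\alpha+\nu$, and Lemma A.2(b) applies. If $d\gg\kappa^2n/\alpha^2$, then (14) gives $\nu\ll\alpha$, and the conclusion is strong. ∎

## Appendix D: Proof for CutMix

### D.1 The Loss as a Function of Patch Outputs

Extend $F$ to all arrays $z=(z_{i,p})\in\mathbb R^{n\times P}$. For a triple $(i,j,\mathcal S)$, put
$$f=\sum_{p\in\mathcal S}z_{i,p}+\sum_{p\notin\mathcal S}z_{j,p},\qquad\bar y=\frac{|\mathcal S|}Py_i+\Big(1-\frac{|\mathcal S|}P\Big)y_j.$$
Let $\hat{\mathbb E}$ now average over triples. Then $F=\hat{\mathbb E}[\log2+\psi(f)-\bar yf/2]$, and each term satisfies
$$\log2+\psi(f)-\bar yf/2\ge(1-|\bar y|)|f|/2.\tag{15}$$
By the symmetry $(i,j,\mathcal S)\leftrightarrow(j,i,\mathcal S^c)$,
$$\Gamma_{i,p}:=n\frac{\partial F}{\partial z_{i,p}}=\frac1n\sum_j\mathbb E_{\mathcal S}\big[\mathbf 1\{p\in\mathcal S\}(\tanh(f/2)-\bar y)\big].\tag{16}$$

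Since $|\psi'''|\le\psi''$, we have $\psi''(f'+t)\ge\exp(-|f'|)\psi''(t)$, as in Bach (2010). Let $z'$ be an array with $O(1)$ entries and outputs $f'$. Integrating twice and applying Jensen's inequality gives
$$F(z)\ge F(z')+\langle\nabla F(z'),z-z'\rangle+c\,\psi\big(\hat{\mathbb E}|f-f'|\big).\tag{17}$$

Write $e=z-z'$. We will use the fact that the values of $f-f'$ at $\mathcal S=\{p\}$ and at $\mathcal S=\emptyset$ differ by $e_{i,p}-e_{j,p}$.

### D.2 Proof of Theorem 3.3(a)

**Step 1: a reference point.** At $z^M$ we have $f=M(y_i\mathbf 1\{p_i^*\in\mathcal S\}+y_j\mathbf 1\{p_j^*\notin\mathcal S\})$. Let $\Phi(M)$ be the expected loss when $(y_i,p_i^*)$ and $(y_j,p_j^*)$ are independent and uniform. By (15), $\Phi$ is coercive. Fix a minimizer $M$, which depends only on $P$.

Evaluate (16) at $z^M$, and replace the average over $j$ by the uniform law. By (E1), the error is $\lesssim n^{-1/2}$. By symmetry in labels and positions, the result is $y_i\Phi'(M)=0$ for $p=p_i^*$. For every other $p$ it is $y_i\Gamma_0$, where $\Gamma_0$ is a single constant.

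**Step 2: noise outputs are small.** Let $t\ge T_1$, $e=z-z^M$ and $\bar e=\frac1n\sum_{i,p}|e_{i,p}|$. By (E6), $\bar e\ge\beta\bar\nu/20$. Step 1 and (E6) then give
$$|\langle\nabla F(z^M),e\rangle|\lesssim\sqrt{d/n}\,\bar\nu+n^{-1/2}\bar e\lesssim\sqrt{d/n}\,\bar e.$$

For each $p$, at least $n/2$ examples $j$ have a background patch at position $p$. Keeping only those $j$ and using (4),
$$\hat{\mathbb E}|f-f'|\ge\frac c{n^2}\sum_{i,j,p}|e_{i,p}-e_{j,p}|\ge c\Big(\frac{\bar e}2-\frac1n\sum_jb_j\Big)\ge\frac{c\bar e}4.$$
Combining (17), Lemma A.4 and (3), we get $\bar\nu\lesssim\bar e\lesssim\sqrt\epsilon\ll1$. If $\chi_k\ll1$, then (4) also gives $\bar b_v=o(1)$.

**Step 3: the feature grows.** Suppose $D_v\le1/P$, so that $a_v\le1/P$. By (16), $-y_vg_v=-\frac1n\sum_{i\in\mathcal V_v}y_i\Gamma_{i,p_i^*}$. Fix $i\in\mathcal V_v$. Since $|\mathcal S|$ is uniform on $\{0,\dots,P\}$,
$$\mathbb E\Big[\mathbf 1\{p_i^*\in\mathcal S\}\frac{|\mathcal S|}P\Big]=\frac13+\frac1{6P},\qquad\mathbb P[p_i^*,\tilde p_i\in\mathcal S]=\frac13,\qquad\mathbb P[p_i^*\in\mathcal S,\ \tilde p_i\notin\mathcal S]=\frac16.$$
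By (E1), the label term of $-y_i\Gamma_{i,p_i^*}$ is $\frac13+\frac1{6P}+o(1)$. From it we subtract the average of $\mathbf 1\{p_i^*\in\mathcal S\}\tanh(y_if/2)$, which we bound in two parts.

The masks that contain both $p_i^*$ and $\tilde p_i$ contribute at most $\frac13$, whatever the output on the dominant patch. For the masks that contain $p_i^*$ but not $\tilde p_i$,
$$\tanh\frac{y_if}2\le y_iy_j\mathbf 1\{p_j^*\notin\mathcal S\}\tanh\frac M2+\frac12\Big(\frac1P+b_i+\sum_p|e_{j,p}|\Big),$$
because $\tanh$ is increasing and $1$-Lipschitz. By (E1), the first term on the right averages to $o(1)$ over $j$. Hence
$$-y_i\Gamma_{i,p_i^*}\ge\frac1{6P}-\frac1{12}\Big(\frac1P+b_i+\bar e\Big)-o(1).$$
Summing over $\mathcal V_v$ gives $-y_vg_v\ge\frac{|\mathcal V_v|}n\big(\frac1{12P}-o(1)\big)\ge c\rho_k$. Lemma A.5 with $B=0$ and Lemma A.2(a) finish the proof. ∎

### D.3 Proof of Theorem 3.3(b) and (c)

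**Step 1: the even minimizer.** We recall this observation of Oh and Yun, with a short proof. The convex function $F$ is invariant under permuting positions and under permuting examples within a class. Averaging over these permutations does not increase $F$, so it suffices to minimize over arrays $z_{i,p}=y_i\zeta_{y_i}$.

The restricted function of $(\zeta_1,\zeta_{-1})$ depends on the sample only through the fraction $\pi$ of positive labels. Pairs with opposite labels and $|\mathcal S|\in\{1,2\}$ give two independent linear forms $f$ with $|\bar y|<1$. So this function is strictly convex and, by (15), coercive uniformly over $\pi\in[\frac13,\frac23]$. Its minimizer is therefore unique and continuous in $\pi$.

At $\pi=\frac12$, symmetry gives $\zeta_1=\zeta_{-1}=\zeta$. The derivative along this diagonal at zero is $-\frac P2\mathbb E\bar y^2<0$, so $\zeta$ is a positive constant. By (E1), $F$ has a global minimizer $z^*$ that is constant on each class, with $z_{i,p}^*=y_i\zeta+o(1)$.

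**Step 2: convergence.** Let $z$ be the output array of an iterate, and put $e=z-z^*$. Let $A$ be the maximum of $|f-f^*|$ over triples, so that $A=O(n^2)\,\hat{\mathbb E}|f-f^*|$.

We have $|e_{i,p}-e_{j,p}|\le2A$. Since $v_{1,1}$ occurs at every position, all entries of $e$ are within $2A$ of its value on $v_{1,1}$. Together with $|\sum_pe_{i,p}|\le A$, this gives $\|e\|_\infty\le5A$. By (17),
$$F(z)-F(z^*)\ge c\,\psi\big(c\|e\|_\infty/n^2\big).\tag{18}$$
Since $F(z)\le1$, it follows that $\|e\|_\infty=O(n^2)$ along the trajectory.

Project $\nabla_{w_1}\mathcal L$ in (2) by $\Lambda$. Then (E5) gives $\sum_{x\text{ noise}}g_x^2\lesssim\|\nabla\mathcal L\|^2$. Projecting on $v$ gives $\beta|g_v|\le\|\nabla\mathcal L\|+\alpha\sum_{x\text{ noise}}|g_x|$. Hence $\|g\|_1\lesssim\sqrt n\,\|\nabla\mathcal L\|$, and by convexity
$$F(z)-F(z^*)\le\|g\|_1\|e\|_\infty\lesssim n^{5/2}\|\nabla\mathcal L\|.$$

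By (5), some iterate before $T_0$ has $\|\nabla\mathcal L\|\le2n^{-7}$. At any such iterate, and at all later ones, $F(z)-F(z^*)\lesssim n^{-9/2}$. Then (18) gives $\|e\|_\infty\lesssim n^{-1/4}$. Thus
$$y_xz_x=\zeta+o(1)\qquad\text{for all }x\in\mathcal X.\tag{19}$$
In particular, the training data are classified correctly, $a_v=\zeta+o(1)$, and $\max_s\mu_s\lesssim\alpha$.

**Step 3: the noise level.** By (2), the vector $w=\Lambda(\Delta-\Delta^{(0)})$ lies in the span of the $\xi_x$. So (E5) gives
$$\|w\|^2=(1+o(1))\sum_x\frac{\langle w,\xi_x\rangle^2}{\tau_x}.$$
By (1), (E2) and (19), $\zeta/2\le|\langle w,\xi_x\rangle|\le2\zeta/\beta$ for every noise patch. Also $\sum_x1/\tau_x=\Theta(n/\tau_{\rm b})$ and $\sigma_{\rm d}^2n/\tau_{\rm b}=\kappa^2n/d$. Therefore
$$c\,\kappa\sqrt{n/d}-\iota\le\nu\lesssim\kappa\sqrt{n/d}+\iota.$$

If $d\ll\kappa^2n$, then $\nu\gg1$ while every $a_v$ is bounded, and Lemma A.2(b) proves part (b). If $d\gg\kappa^2n$, then $\bar\nu\ll1$, and Lemma A.2(a) proves part (c). ∎
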